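# A Sharp Threshold for Optimal Branching and Measure-Decreasing Rewriting in the Maximum Independent Set Problem on Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branch-and-reduce algorithms solve the maximum independent set problem by applying local rules, and the optimal branching method generates the best branching rule for any inspected subgraph. Its measured branching factors on sparse random graphs are close to 1, which raises the question of whether richer rules could bring them down to 1. We prove that on $G(n,c/n)$ the answer changes at $c=e$. For $c\le e$, the reductions for vertices of degree at most two are known to leave $o(n)$ vertices. For every $c>e$, and for random $d$-regular graphs with $d\ge3$, we show that solving the remaining graph takes $2^{\Omega(n)}$ subproblems with high probability. The bound holds for arbitrary branching rules on regions of up to $\delta n$ vertices, for a constant $\delta>0$, combined with folding, memoization and clique-cover bounds. It also allows arbitrary graph rewriting, provided that the number of rewritten vertices is at most proportional to the decrease of the standard degree measure. No complexity assumption is used.

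## 1. Introduction

The best bounds for solving the maximum independent set (MIS) problem exactly come from branch-and-reduce algorithms. They include $O(1.1996^n)$ for general graphs [19] and, with randomization, $O^*(1.07625^n)$ for graphs of maximum degree three [10]. Such an algorithm inspects a region of the graph and replaces the instance by one or more simpler ones. Progress has largely come from finding better rules.

Gao, Wang, Zhang and Liu [14] automated this search. Their *optimal branching* method computes the best branching rule for a given region from its reduced $\alpha$-tensor, and they observe that larger regions give better rules. With only the reductions for degrees one and two, they measure a branching factor of $1.0457$ on random 3-regular graphs and $1.0011$ on Erdős–Rényi graphs of average degree 3. Additional reduction rules lower these to $1.0441$ and $1.0002$. Could larger regions and further rewriting rules bring the factor down to 1?

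Earlier lower bounds do not answer this question. Chvátal [9] proved an exponential bound for his recursive proofs on random graphs of sufficiently large average degree. Beame, Impagliazzo and Sabharwal [6] proved resolution lower bounds for excluding independent sets of size at most $n/3$, but the graphs above contain larger ones. Neither result treats arbitrary dominance arguments on large regions, or arbitrary rules that create new vertices. In the other direction, leaf removal essentially solves $G(n,c/n)$ for $c\le e$ [15, 2]. Work in statistical physics points to exponential cost beyond this point [4, 17], on the basis of heuristic calculations and experiments with particular algorithms.

In this paper, we prove that $e$ is the threshold for a whole class of algorithms (Theorem 2.5). An algorithm in the class first exhausts the degree-one and degree-two reductions. It may then use any valid rule on up to $\delta n$ vertices, reuse solved subproblems, and prune with linear programming or clique-cover bounds. Its rules may insert arbitrary gadgets, as long as the rewriting is paid for by a decrease of the measure $\rho=\sum_v\max\{0,d(v)-2\}$ used in [14]. The class contains the algorithm `ob` of [14], with any choice of regions up to this size. It also contains every extension of `ob` by finitely many subgraph replacements that decrease $\rho$. Each such algorithm takes exponential time for every $c>e$ and on random $d$-regular graphs, $d\ge3$.

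The restriction on rewriting matters. Unlimited use of transformations that do not decrease $\rho$, such as struction, some funnel reductions, or the expansions of [12, 18], is not covered. The exponents we obtain are positive but very small.

The proof follows the random restriction method of proof complexity [7, 16], with a closure operation in the spirit of [1] and a path decomposition as in [3]. Our frozen configurations are related to those of [11]. Two ingredients are, to our knowledge, new. The first shows that a rewritten graph whose measure has dropped must lose many locally optimal solutions, whatever gadgets it contains. The second shows that degree-two folding is a subcritical percolation process for every $c>e$.

Section 2 defines the algorithms and states the main theorem. Section 3 constructs frozen configurations, and Section 4 derives the lower bound from them. Section 5 verifies the hypotheses for random graphs, and Section 6 concludes.

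## 2. Preliminaries

This section fixes the notation and the class of algorithms.

### 2.1. The MIS problem and its kernel

For a vertex set $S$, let $N(S)$ be the set of its neighbors outside $S$, let $N[S]=S\cup N(S)$, and let $m(S)$ be the number of edges inside $S$. The MIS size of $H$ is $\alpha(H)$. We write $\alpha^*(H)$ for the largest total of nonnegative vertex weights giving every clique weight at most 1. This upper bound on $\alpha(H)$ is at least as strong as the edge relaxation and every clique cover. "With high probability" is abbreviated whp.

The *d1/d2 reductions* act on a vertex $v$ of degree at most two. If $v$ has two nonadjacent neighbors, it is *folded*: $v$ is deleted and its neighbors are identified. Otherwise $N[v]$ is deleted. In both cases $\alpha$ decreases by one. Exhausting these reductions gives the *kernel*, which is empty or has minimum degree at least three. It is unique up to isomorphism (Appendix A).

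### 2.2. The branch-and-reduce algorithm

To *replace* a set $M\subseteq V(H)$ means to delete it and add a possibly empty set $M'$ of new vertices, with arbitrary edges inside $M'$ and between $M'$ and $N(M)$.

**Definition 2.1 (Rule).** A rule on $H$ consists of a region $R\subseteq V(H)$ and branches $(H_i,g_i)$. Here $H_i$ arises by replacing some $M_i\subseteq R$ with $M_i'$, and the *gain* $g_i$ is an integer. We require:

- **(R1)** For every independent set $J'$ of $H_i$, there is an independent set $J$ of $H$ with $J\setminus M_i=J'\setminus M_i'$ and $|J|\ge|J'|+g_i$.
- **(R2)** For every independent set $J$ of $H$, some $H_i$ has an independent set $J'$ that agrees with $J$ on $V(H)\setminus R$ and satisfies $|J'|+g_i\ge|J|$.

A rule with one branch is a *reduction*.

These conditions give $\alpha(H)=\max_i(\alpha(H_i)+g_i)$, by an argument that changes solutions only within the region.

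**Example (Optimal branching).** A clause of [14] deletes its variables and the neighbors of its positive literals. Its gain is the number of positive literals. A valid set of clauses on a subgraph with vertex set $S$ is therefore a rule with region $N[S]$. This includes the pruning by nearest-neighbor information in [14, Appendix A]. Each d1/d2 reduction is a rule with region $N[v]$.

**Definition 2.2 (Search graph).** A search graph on $G$ is a finite directed acyclic graph whose nodes are labeled by graphs and whose unique source is labeled $G$. Each node other than a sink carries a rule, and its arcs lead to the branches of that rule. Vertices of $G$ keep their names, while new vertices may be renamed among themselves.

The *width* is the maximum of $|R\cap V(G)|$ over the regions used. The gain of a path is the sum of its gains. A sink $H$ is *solved* if it is empty. It is *pruned* if $g+\alpha^*(H)\le\alpha(G)$ for the gain $g$ of every path from the source to it.

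Nodes with several parents model memoization. Finding a rule costs nothing, and pruning may use the true optimum. For a node $H$, put
$$U(H)=V(G)\setminus V(H),\qquad K(H)=V(H)\setminus V(G).$$
These are the removed or rewritten vertices, and the new vertices, respectively.

**Definition 2.3 (Economy).** A search graph is *$(r,s)$-economical* if every node $H$ satisfies
$$|U(H)|\le r\,(\rho(G)-\rho(H))+s.$$

**Proposition 2.4.** Let $G$ have minimum degree at least three, and let $k\ge0$. Suppose that every branch is one of the following:

1. a deletion of any number of vertices;
2. a fold;
3. a replacement with $|M|\le k$ that decreases $\rho$ and amounts to deleting or creating at most $k$ vertices and edges.

Then the search graph is $(r,0)$-economical with $r=(k+3)(2k+2)$. In particular, deletions and folds alone give $r=6$, whatever the size of the regions.

*Proof.* Put $C=2k+2$. Give a vertex of degree $d$ weight $1$ if $d\le2$, and $C(d-2)$ otherwise. Let $\Psi$ be the total weight, so that $\Psi(G)=C\rho(G)$ and $\Psi(H)\ge C\rho(H)$.

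Weights are monotone in the degree, so deleting $M$ decreases $\Psi$ by at least $|M|$. A fold decreases $\Psi$ by at least 1, since the identified vertex weighs at most as much as its two constituents together. A branch of the third kind creates at most $2k$ additional vertices of degree at most two, so it decreases $\Psi$ by at least 2. Every branch thus decreases $\Psi$ by at least $|M|/(k+3)$. Summing along a path proves the claim. ∎

**Theorem 2.5 (Main theorem).** Fix an integer $r\ge1$. Consider $G(n,c/n)$ with fixed $c>e$, or a uniformly random $d$-regular graph on $n$ vertices with fixed $d\ge3$. There are $\delta,\varepsilon>0$ such that whp the following holds. Every $(r,\varepsilon n)$-economical search graph on the kernel, of width at most $\delta n$ and with all sinks solved or pruned, has at least $2^{\varepsilon n}$ nodes. If it is a tree, it has at least $2^{\varepsilon n}$ leaves.

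The condition $c>e$ is sharp. Whp the kernel is empty for $c<e$ and has $o(n)$ vertices for $c=e$ [15, 2].

## 3. Frozen Configurations

In this section we construct partial solutions that no rule of small width can discard.

### 3.1. Tame graphs and closed sets

**Definition 3.1 (Tame graphs).** A sequence of random graphs $G$, with $n=|V(G)|\to\infty$ and minimum degree at least three, is *tame* if:

- **(T1)** For every $\eta>0$ there is $\delta>0$ such that whp $m(S)\le(1+\eta)|S|$ whenever $|S|\le\delta n$.
- **(T2)** For every $\eta>0$ there is $\delta>0$ such that whp every set of at most $\delta n$ vertices has total degree at most $\eta n$.
- **(T3)** For every $k$, whp only $o(n)$ vertices lie on cycles of length at most $k$.
- **(T4)** For some $\kappa>0$, whp $\alpha(G)\le(\frac12-\kappa)n$.

Throughout Sections 3 and 4, $G$ is tame and $n$ is large. We use finitely many instances of (T1)–(T4) and assume that they hold. Set
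$$\ell=3000r,\qquad \eta=\frac1{4\ell}.$$
By (T1), choose $n_0=\delta_0n$ such that
$$m(S)\le(1+\eta)|S|\quad\text{whenever }|S|\le n_0. \tag{1}$$
By (T2), choose $\delta>0$ such that
$$|N[S]|\le n_1:=\min\{n_0/10^4,\ \kappa n\}\quad\text{whenever }|S|\le100\delta n. \tag{2}$$

Call a set $A$ with $|A|\le n_0$ *closed* if $m(B)-m(A)\le\frac{22}{21}|B\setminus A|$ for all $B\supseteq A$ with $|B|\le n_0$.

**Lemma 3.2.** Every set $S$ with $|S|\le n_0$ lies in a closed set $\operatorname{cl}(S)$ of size at most $44|S|$.

*Proof.* Let $A$ maximize $\phi(A)=m(A)-\frac{22}{21}|A|$ among supersets of $S$ of size at most $n_0$. Then $A$ is closed. By (1), $-|A|/42\ge\phi(A)\ge\phi(S)\ge-\frac{22}{21}|S|$. ∎

### 3.2. Optimality and extension

A *configuration* on $A$ is an independent set $x\subseteq A$. The vertices of $x$ are *occupied*, and those of $A\setminus x$ are *empty*. The *support* of an empty vertex consists of its neighbors that are occupied or lie outside $A$. An empty vertex is *weak* if its support has size two.

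**Definition 3.3 (Frozen configuration).** Let $F(x)$ be the graph formed by the edges between weak and occupied vertices. The configuration $x$ is *frozen* if every support has size at least two, and every component of $F(x)$ is a tree with at most $\ell$ weak vertices.

Restricting a frozen configuration to a subset leaves it frozen, because supports can only grow.

**Lemma 3.4.** Let $S\ne\emptyset$ and $Y$ be disjoint, with $|S\cup Y|\le n_0$. Suppose that every vertex of $S$ has at least two neighbors in $Y$, and let $S_2$ consist of those with exactly two. If the edges between $S_2$ and $Y$ form a forest with at most $\ell$ vertices of $S_2$ per component, then $|Y|>|S|$.

*Proof.* A component with $j$ vertices of $S_2$ has $j+1$ vertices of $Y$, so $|Y|\ge(1+1/\ell)|S_2|$. If $|Y|\le|S|$, then $|S\setminus S_2|\ge|S|/(\ell+1)$. Hence
$$m(S\cup Y)\ge2|S|+\frac{|S|}{\ell+1}>(1+\eta)|S\cup Y|,$$
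contrary to (1). ∎

**Lemma 3.5 (Strict optimality).** Let $x$ be frozen on $A$, where $|A|\le n_0$ and $N[Z]\subseteq A$. Every independent set $y\ne x$ with $y\setminus Z=x\setminus Z$ is smaller than $x$.

*Proof.* The claim is clear if $S=y\setminus x$ is empty. Otherwise apply Lemma 3.4 to $S$ and $Y=N(S)\cap x$, and note that $Y\subseteq x\setminus y$. ∎

**Lemma 3.6 (Extension).** A frozen configuration on a closed set $A$ extends to a frozen configuration on any $B\supseteq A$ with $|B|\le n_0$.

*Proof.* We use induction on the size of $Z=B\setminus A$. In each case below, we remove the indicated vertices, extend by induction, and put them back.

*Case 1: a vertex of $Z$ has at most one neighbor in $B$.* Leave it empty if it has an occupied neighbor, and occupy it otherwise. No old support changes, no weak vertex appears, and $F(x)$ gains at most a leaf.

*Case 2: a component of $G[B]$ is a cycle inside $Z$.* Alternate along the cycle, with one pair of adjacent empty vertices if its length is odd. Only these two vertices can be weak, and each contributes at most one edge to $F(x)$.

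*Case 3: neither of the above.* Let $d_B$ denote degrees in $G[B]$, and let $\tau$ be $\sum_{v\in Z}(d_B(v)-2)$ plus the number of edges between $Z$ and $A$. Since $A$ is closed,
$$\tau=2\,(m(B)-m(A)-|Z|)\le\tfrac2{21}|Z|.$$
At most $\tau$ vertices of $Z$ have $d_B\ge3$. The others form disjoint paths, and counting the edges that leave these paths shows that there are at most $3\tau/2$ of them. If each had at most six vertices, we would get $|Z|\le10\tau<|Z|$.

Thus $Z$ contains a path $p_1,\dots,p_7$ of vertices with $d_B=2$. Let $p_0,p_8$ be its outer neighbors, possibly equal. Alternate along the path starting from $p_0$. If this disagrees with the value at $p_8$, correct the parity by leaving both $p_j$ and $p_{j+1}$ empty, for the appropriate $j\in\{3,4\}$. No old support changes, and old components of $F(x)$ gain only leaves. Each new weak vertex lies in a component consisting of one edge. ∎

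### 3.3. Following a rule

Consider a path of gain $g$ from the source to a node $H$, and write $U=U(H)$ and $K=K(H)$. By induction along the path, $H-K=G-U$, and all neighbors of $K$ lie in $N_G(U)$. Applying (R1) backwards along the path gives the following property.

**(Lifting)** For every independent set $J$ of $H$, there is an independent set $y$ of $G$ with $y\setminus U=J\setminus K$ and $|y|\ge|J|+g$.

We say that a configuration $x$ on $A\supseteq N[U]$ is *realized* at $(H,g)$ if $H$ has an independent set $J$ with $J\setminus K=x\setminus U$ and $|J|+g\ge|x|$. Whether this holds depends on $x$ only through $x\cap N[U]$.

**Lemma 3.7.** Let $H$ carry a rule with region $R$, and put $Z=U\cup(R\cap V(G))$. Let $x$ be frozen on $A\supseteq N[Z]$, with $|A|\le n_0$. If $x$ is realized at $(H,g)$, then it is realized at $(H_i,g+g_i)$ for some branch $i$.

*Proof.* Let $J$ realize $x$. By (R2), some $H_i$ has an independent set $J'$ that agrees with $x$ on $V(G)\setminus Z$ and satisfies $|J'|+g+g_i\ge|x|$. Lift $J'$ to an independent set $y$ of $G$. Since $U(H_i)\subseteq Z$, we have $y\setminus Z=x\setminus Z$ and $|y|\ge|x|$. Lemma 3.5 forces $y=x$. Hence $J'\setminus K(H_i)=x\setminus U(H_i)$, as required. ∎

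## 4. The Lower Bound

We now show that every node whose measure has dropped substantially is incompatible with many bounded pieces of frozen configurations. A random choice of such pieces then yields the lower bound.

Fix $\beta\in(0,\delta]$, and put
$$\zeta=\frac{\beta}{32r},\qquad h=3^{\lceil1/\zeta\rceil}(\ell+55),\qquad L=4h+400.$$
Call a vertex *good* if its ball of radius $L$ induces a tree and contains only vertices of degree at most $\Delta$. By (T2), $G$ has $O(n)$ edges, so $O(n/\Delta)$ vertices have degree above $\Delta$. By (T3) and $L$ applications of (T2), we can choose a constant $\Delta$ such that all but $\zeta n$ vertices are good.

A *block* is a ball of radius at most $h$ with a good center, together with a frozen configuration on it. A *pattern* is a set of at most $1/\zeta$ blocks whose balls are at pairwise distance at least 100.

### 4.1. Patterns that exclude a node

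For a node $H$, fix $\bar U=\operatorname{cl}(U(H))$. A pattern *excludes* $H$ if no frozen configuration that extends it, on a set $A\supseteq N[\bar U]$ with $|A|\le n_0$, is realized at $(H,g)$ for the gain $g$ of any path from the source to $H$.

**Example (Deleting a vertex).** The branch $G-v$ with gain 0 cannot realize a frozen configuration that occupies $v$, by Lemma 3.5. After general rewriting, individual vertices no longer have such a meaning. The next lemma therefore uses only the dependence of the optimum on the boundary.

**Lemma 4.1.** Suppose that $\beta n\le|U(H)|\le2\delta n$ and $\rho(G)-\rho(H)\ge|U(H)|/(2r)$. Then at least $\zeta n$ patterns, with pairwise disjoint sets of centers, exclude $H$.

*Proof.* Write $U=U(H)$, $\bar K=K(H)\cup(\bar U\setminus U)$ and $T=N_G(\bar U)$. We call the vertices of $T$ *terminals*. Thus $H$ is obtained from $G$ by substituting $\bar K$ for $\bar U$, and both are attached only to terminals.

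A path of $j$ vertices outside $\bar U$, joined to $\bar U$ at both ends, adds at least $j+1$ edges. Since $\bar U$ is closed, $j\ge21$. Consequently:

(∗) Every terminal has exactly one neighbor in $\bar U$. Every path that joins distinct terminals and avoids $\bar U$ has length at least 20.

In particular, $T$ is independent.

*Step 1: a drop in measure separates terminals.* Consider the graph on $\bar K\cup T$ formed by the edges of $H$ that meet $\bar K$. Its components partition $T$ into *parts*, say $\pi$ of them. Components without terminals are components of $H$, and discarding them cannot increase $\rho(H)$.

Let $b_0$ be the number of edges of $G-\bar U$ minus its number of vertices. Every graph satisfies $\rho\ge2(|E|-|V|)$, with equality for $G$. Therefore
$$\rho(H)/2\ge b_0+|T|-\pi,\qquad \rho(G)/2=b_0+|T|+m(\bar U)-|\bar U|.$$

Let $G[\bar U]$ have $\sigma$ components. At most $\eta|\bar U|$ of them have $1/\eta$ or more vertices, and by (T3) only $o(n)$ smaller ones contain a cycle. Applying (1) to the components that contain cycles gives
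$$m(\bar U)-|\bar U|+\sigma\le2\eta|\bar U|+o(n).$$
Since $|\bar U|\le44|U|$, we obtain
$$\pi-\sigma\ge\frac{|U|}{4r}-88\eta|U|-o(n)\ge\frac{|U|}{8r}.$$

Take a spanning tree of each component of $G[\bar U]$, attach its terminals as leaves, and list them in depth-first order. The paths between consecutive terminals use each edge at most twice. At least $\pi-\sigma$ parts $P$ contain no first entry of a list. Each such part has a terminal $t$ whose predecessor $t'$ is not in $P$. Assign to $P$ the tree path
$$\gamma=t,q_1,\dots,q_k,t',\qquad Q=\{q_1,\dots,q_k\}\subseteq\bar U.$$

At most $2|\bar U|/\ell\le|U|/(32r)$ of these paths have $k>\ell$, so at least $3\zeta n$ parts remain. Discard the at most $\zeta n$ parts with more than $1/\zeta$ terminals, and the at most $\zeta n$ parts containing a vertex that is not good. For each of the at least $\zeta n$ remaining parts $P$, we construct an excluding pattern with centers in $P$.

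*Step 2: two candidate patterns.* Start with balls of radius $\ell+5$ around the vertices of $P$. Whenever two balls, of radii at most $j$, are at distance less than 100, replace them by the ball of radius $3j+100$ around one of their centers. The final balls have radius at most $h$ and cover $P$. One of them, the *main ball*, contains $\gamma$ and all vertices within distance four of $Q$.

On each other ball, both candidates occupy the same color class of the tree. Root the main ball at $\gamma$, so that every vertex off $\gamma$ has a parent.

The first candidate $y^1$ occupies $t$ and alternates along $\gamma$. All children of vertices of $Q$ are empty. Every remaining vertex has the value opposite to its parent.

The second candidate $y^0$ is obtained by flipping $y^1$ on $\gamma$ and on the descendants of $t$ and $t'$, with the following exceptions. For each terminal $u$ that is a proper descendant of $t$ or $t'$, and whose path to $\gamma$ avoids $\bar U$, let $u^\circ$ be whichever of $u$ and its parent is empty in $y^1$. We do not flip $u^\circ$ or its descendants.

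By (∗), a path descending from $t$ or $t'$ can enter $\bar U$ only through such a terminal $u$. Hence the candidates agree on all terminals in their domain other than $t$ and $t'$. In particular, they agree on $P\setminus\{t\}$.

Both candidates are independent sets. To see that they are frozen, consider the edges with two empty ends. These are of two kinds.

- An edge may join an empty vertex of $Q$ to a child. The vertex of $Q$ is supported by its two neighbors on $\gamma$, and the child is supported by its own children.
- In $y^0$, an edge may join some $u^\circ$ to its parent. By (∗), such edges are at distance at least 16 from each other and from $\gamma$. Each end has only one empty neighbor.

All supports therefore have size at least two. Every component of $F$ is a subpath of $\gamma$ with at most $k\le\ell$ weak vertices, or a star with one weak vertex.

*Step 3: one candidate excludes $H$.* For $X\subseteq T$, define
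$$f_G(X)=\alpha(G[\bar U\setminus N_G(X)]),\qquad f_H(X)=\alpha(H[\bar K\setminus N_H(X)]).$$
The function $f_H$ is a sum over the components from Step 1. So the nonnegative difference
$$D(X)=f_H(X\setminus\{t\})-f_H(X\cup\{t\})$$
depends only on $X\cap(P\setminus\{t\})$.

Let $x$ be frozen on $A\supseteq N[\bar U]$, with $|A|\le n_0$, and realized at $(H,g)$. Put $X=x\cap T$. Lifting gives $f_H+g\le f_G$ on all subsets of $T$. By Lemma 3.5, $x\cap\bar U$ is the unique set attaining $f_G(X)$. Since $x$ is realized,
$$f_H(X)+g=f_G(X). \tag{3}$$

Suppose that $x$ extends $y^0$. Then $t\notin x$ and $q_1\in x$, so uniqueness gives $f_G(X\cup\{t\})<f_G(X)$. By (3), $D(X)>0$.

Suppose instead that $x$ extends $y^1$, so $t\in x$. We claim that $f_G(X\setminus\{t\})=f_G(X)$. Let $y\subseteq\bar U$ be independent, with no neighbor in $X\setminus\{t\}$. If $k$ is even, then $|y\cap Q|\le k/2=|x\cap Q|$. If $k$ is odd, then $t'\in X$ forbids $q_k$, and $|y\cap Q|\le(k-1)/2=|x\cap Q|$.

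Outside $Q$, put $S=y\setminus(x\cup Q)$ and $Y=N(S)\cap(x\setminus Q)$. The only neighbor of $t$ in $\bar U$ is $q_1$, so $Y\subseteq(x\cap\bar U)\setminus(y\cup Q)$. If $S$ is nonempty, the hypotheses of Lemma 3.4 hold:

- A vertex of $S$ not adjacent to $Q$ has its whole support in $Y$. Such vertices contribute a subgraph of $F(x)$.
- A vertex of $S$ adjacent to $Q$ has at least two children in $Y$. Every other neighbor of these children has at least three occupied neighbors outside $Q$. Such a vertex therefore contributes at most a separate star.

Thus $|S|\le|Y|$, and $|y|\le|x\cap\bar U|$. This proves the claim, and (3) now gives $D(X)=0$.

The candidates agree on $P\setminus\{t\}$, so they determine the same value of $D$. If this value is zero, $y^0$ excludes $H$. Otherwise $y^1$ does. ∎

### 4.2. Counting the nodes

A *frontier node* is a node with $|U|\ge\beta n$ that has a parent with $|U|<\beta n$.

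**Theorem 4.2.** Let $G$ be tame, let $\delta$ be as in (2), and let $\beta\in(0,\delta]$. There is $\varepsilon>0$ such that whp the following holds. Every $(r,\beta n/2)$-economical search graph on $G$ of width at most $\delta n$, in which each sink is pruned or has $|U|\ge\beta n$, has at least $2^{\varepsilon n}$ frontier nodes.

*Proof.* Every frontier node satisfies the hypotheses of Lemma 4.1. Balls of radius $L$ around good vertices have bounded size. We can therefore select, for each frontier node, $\zeta'n$ excluding patterns such that centers of different patterns are at distance more than $L$. Here $\zeta'>0$ is a constant.

*A random restriction.* Say that two distinct blocks *conflict* if their balls are at distance less than 100. For some constant $C$, there are at most $Cn$ blocks, and each has at most $C$ vertices and at most $C$ conflicts. Activate the blocks independently with probability $p=\delta/(4C^2)$. Keep each active block that conflicts with no other active block. The kept blocks form a frozen configuration $x_0$ on a set $A_0$, and $|A_0|\le\delta n$ with probability at least $3/4$.

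All blocks of a given pattern are kept with probability at least $p'=(p(1-p)^C)^{1/\zeta}$. This event depends only on blocks centered within distance $2h+100$ of the pattern's centers. For the selected patterns of one node, these events are thus independent, and they all fail with probability at most $e^{-p'\zeta'n}$.

Put $\varepsilon=p'\zeta'$, and suppose that there are fewer than $2^{\varepsilon n}$ frontier nodes. By the union bound, we can fix $x_0$ so that $|A_0|\le\delta n$ and $x_0$ extends an excluding pattern of every frontier node.

*The set $A_0$ is closed.* Let $B\supseteq A_0$ be a minimal counterexample, and put $Z=B\setminus A_0$. By minimality, every vertex of $Z$ has at least two neighbors in $B$. The 42-neighborhoods of the kept balls are disjoint trees. Hence each edge from $A_0$ to $Z$ starts an outward path of 42 vertices of $Z$, and these paths are disjoint. So
$$m(B)-m(A_0)\le m(Z)+|Z|/42\le\tfrac{22}{21}|Z|$$
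by (1), a contradiction.

*A path to the frontier.* We walk from the source. At the current node $H$, reached with gain $g$, we maintain a closed set $A\supseteq A_0\cup N[U(H)]$ with $|A|\le44n_1$. We also maintain a frozen configuration $x$ on $A$ that extends $x_0$ and is realized at $(H,g)$. At the source, take $A=A_0$ and $x=x_0$.

Suppose that $|U(H)|<\beta n$. We first check that $H$ is not pruned. Let $J$ realize $x$, so that $|J\cap K(H)|+g\ge0$. Give weight 1 to $J\cap K(H)$, and weight $\frac12$ to each vertex of $G$ that is outside $N[U(H)]$ and in no triangle. These weights are feasible for $\alpha^*(H)$. By (2), (T3) and (T4),
$$g+\alpha^*(H)\ge\tfrac12(n-\kappa n)-o(n)>\alpha(G).$$

Thus $H$ is not a sink, and it carries a rule. With $Z$ as in Lemma 3.7, extend $x$ to $B=\operatorname{cl}(A\cup N[Z])$ by Lemma 3.6. Lemma 3.7 gives a branch $H_i$ at which $x$ is realized. Put $A'=\operatorname{cl}(A_0\cup N[U(H_i)])$, extend $x$ to $B\cup A'$, and restrict it to $A'$. These extensions are allowed because
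$$|A'|\le44n_1,\qquad |B\cup A'|\le(44\cdot45+44)\,n_1\le n_0.$$
The invariant now holds at $H_i$.

The search graph is finite, so the walk reaches a frontier node $H$. Extend $x$ once more, to $A\cup N[\bar U]$. The result is frozen, extends $x_0$, and is realized at $H$. This contradicts the choice of $x_0$. ∎

## 5. Random Graphs

It remains to show that the kernels in Theorem 2.5 are tame and have linear size. We use the configuration model, in which prescribed half-edges are paired uniformly at random.

### 5.1. The configuration model

**Lemma 5.1.** Suppose that the degrees satisfy $\sum_vd_v\ge n$ and $\sum_ve^{\theta d_v}\le Cn$, for constants $\theta,C>0$. Then the configuration model satisfies (T1)–(T3).

*Proof.* The moment bound gives (T2). It also bounds the expected number of cycles of each fixed length, which gives (T3).

For (T1), let $\eta\le1$, let $m$ be the number of edges, and put $k=\lfloor(1+\eta)s\rfloor+1\le3s$. Take $s\le\delta n$ with $\delta$ small, so that $k\le m/2$. A set of $s$ vertices of total degree $D$ spans at least $k$ edges with probability at most
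$$\binom D{2k}(2k-1)!!\,m^{-k}\le\theta^{-2k}e^{\theta D}(2k/m)^k.$$
The sum of $e^{\theta D}$ over all sets of size $s$ is at most $(Cn)^s/s!$. So the expected number of violating sets of size $s$ is at most $C_1^s(s/n)^{k-s}$, for a constant $C_1$. This tends to zero for each fixed $s$ and is at most $(C_1\delta^\eta)^s$. For small $\delta$, the sum over $s$ is $o(1)$. ∎

The regular configuration model is simple with probability bounded away from zero, and (T4) holds for random $d$-regular graphs with $d\ge3$ by [8]. These graphs are their own kernels, so they are tame.

### 5.2. The kernel of an Erdős–Rényi graph

The *core* is what remains after exhausting the reductions for degrees zero and one. We use the following results of Karp and Sipser [15] and Aronson, Frieze and Pittel [2], valid for fixed $c>e$.

- **(K1)** Whp the core has $(v_c+o(1))n$ vertices and $(m_c+o(1))n$ edges, for constants $m_c>v_c>0$. Given its vertex set and number of edges, it is uniform among graphs of minimum degree at least two.
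- **(K2)** Whp the core has a matching that covers all but $o(n)$ of its vertices.
- **(K3)** The equation $y=c\exp(-ce^{-y})$ has exactly three solutions $a<w<b$, with $w=ce^{-w}$ and $b=ce^{-a}$. Whp the matching number of $G(n,c/n)$ is $\bigl(1-\frac{a+b+ab}{2c}+o(1)\bigr)n$.

**Proposition 5.2.** For $c>e$, the kernel of $G(n,c/n)$ is tame and whp has $\Theta(n)$ vertices.

*Proof.* As in [2], (K1) lets us model the core by a configuration model. Its degrees are independent Poisson variables, conditioned to be at least two and to have the required sum, and their parameter tends to a constant $\lambda>0$. The model is simple with probability bounded away from zero. The condition on the sum has probability $\Theta(n^{-1/2})$, so Chebyshev's inequality shows that the degree frequencies and the average of $e^{d_v}$ converge in probability. We condition on such a degree sequence.

*Folding as percolation.* The fraction of half-edges at vertices of degree two tends to
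$$q=\frac{\lambda}{e^\lambda-1}<1.$$
The cycle components have bounded expected total size and disappear under the reductions. Suppress the other vertices of degree two. This leaves a uniform pairing on the $\Theta(n)$ vertices of degree at least three, whose mean forward degree $\sum d_v(d_v-1)/\sum d_v$ tends to $\lambda/(1-q)$.

Given their total, the numbers of suppressed vertices on the edges form a uniform composition, independent of the pairing. Equivalently, they are independent geometric variables, with ratio tending to $q$, conditioned on their sum. Call an edge *odd* or *even* according to the parity of its number. The fraction of odd edges tends to $q/(1+q)$ in probability.

Folding turns an even edge into an ordinary edge, and identifies the two ends of an odd edge. Call the components formed by the odd edges *clusters*. Given their number, the odd half-edges form a uniform subset of all half-edges. The odd and the even half-edges are then paired uniformly and independently. The odd edges thus form a configuration model whose mean forward degree tends to
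$$\nu=\frac q{1+q}\cdot\frac\lambda{1-q}=\frac{\lambda}{q^{-1}-q}.$$
Now $q^{-1}=e^{\lambda/2}\sinh(\lambda/2)/(\lambda/2)>e^{\lambda/2}$, and hence
$$q^{-1}-q>2\sinh(\lambda/2)>\lambda.$$
So $\nu<1$ for every $c>e$.

*The contracted graph.* Explore a cluster by pairing one odd half-edge at a time. During a sufficiently small linear number of steps, the number of open half-edges has drift bounded above by a negative constant, and the degrees encountered have a bounded exponential moment. The total degree of the cluster of a random vertex therefore has an exponential tail, uniformly in $n$.

Running the exploration from two vertices shows that the empirical distribution of these totals converges in probability. Hence whp there are $\Theta(n)$ clusters, each of total degree $O(\log n)$, and their total degrees satisfy the moment bound of Lemma 5.1. Since $\nu<1$, the number of clusters containing a cycle is bounded in probability.

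Let $\Gamma$ be the multigraph whose vertices are the clusters and whose edges are the even edges. Given the clusters, it is a configuration model. A cluster that is a tree on $j$ vertices has degree at least $3j-2(j-1)\ge3$ in $\Gamma$. By Lemma 5.1, $\Gamma$ satisfies (T1)–(T3).

*The remaining reductions.* Call the cyclic clusters, loops and double edges of $\Gamma$ *defects*. Their number is bounded in probability. Balls of bounded radius have polylogarithmic size, so whp no defect is within distance ten of another defect or of another cycle of length at most twenty.

By Appendix A, the kernel is obtained from $\Gamma$ by deleting cyclic clusters and looped vertices, merging double edges, and continuing the reductions. These stop after one round:

- After a vertex is deleted, each neighbor left with degree two is folded, which creates a vertex of degree at least four.
- After a double edge is merged, one or both of its ends may have degree two. A single fold then restores minimum degree three.

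The kernel is therefore a minor of $\Gamma$ with connected branch sets of at most three vertices, and it has $|V(\Gamma)|-o(n)$ vertices. A set $S$ in the kernel pulls back to a set $S'$ with $|S'|\le3|S|$ and $m(S')-|S'|\ge m(S)-|S|$. This transfers (T1). Properties (T2) and (T3) transfer through the same pullback, and (T4) is proved in Appendix B. ∎

**Example (Average degree three).** For $c=3$ one has $v_c\approx0.313$ and $m_c\approx0.420$. These give $\lambda\approx1.59$, $\nu\approx0.78$, and a kernel of about $0.07n$ vertices. The instances tested in [14] have $n\le1000$, so even the asymptotic formula predicts a kernel of only about 70 vertices or fewer.

### 5.3. Consequences

*Proof of Theorem 2.5.* In both models the kernel is tame and has $\Theta(n)$ vertices. Apply Theorem 4.2 with $\beta=\delta$, and decrease the constants to account for the size of the kernel. In a tree, no frontier node is an ancestor of another, so there are at least as many leaves as frontier nodes. ∎

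By Proposition 2.4, optimal branching with d1/d2 reductions has $r=6$. Its branching factor on these graphs is thus bounded away from 1 by a single constant, for all region sizes up to $\delta n$ and all ways of selecting regions and rules.

**Corollary 5.3 (Limits of preprocessing).** In either model, for every $r$ there is $\delta>0$ with the following property. For every $\beta>0$, whp no $(r,0)$-economical sequence of reductions of width at most $\delta n$, of any length, removes or rewrites $\beta n$ vertices of the kernel.

*Proof.* We may assume that $\beta$ is small. Such a sequence would be a search graph with only one frontier node, contrary to Theorem 4.2. ∎

## 6. Conclusion

We have shown that optimal branching on regions of up to $\delta n$ vertices, supplemented by rewriting that is paid for in the degree measure, requires exponential time on $G(n,c/n)$ exactly when $c>e$. It also requires exponential time on random $d$-regular graphs for every $d\ge3$. Within this class, better rules can improve the branching factor, but they cannot move the threshold already reached by leaf removal.

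Two questions remain. One is the true exponent, in particular its behavior as $c$ decreases to $e$. The other is whether the bound extends to all rewriting rules that decrease the number of vertices, even when they increase $\rho$.

## Appendix A. Uniqueness of the kernel

Allow loops, merge parallel edges, and exclude looped vertices from independent sets. Consider two operations:

1. Delete a looped vertex.
2. Delete a loopless vertex with at most two neighbors. If it has two, identify them. If it has one, put a loop on that neighbor.

Each d1/d2 reduction is a composition of these operations, and neither operation applies to a kernel. Both decrease the number of vertices. By Newman's lemma, uniqueness follows if any two applicable operations can be continued to isomorphic graphs.

Two operations of type 1 commute, as do operations at nonadjacent vertices. If type 2 applies at $v$ and type 1 at a neighbor, both choices lead to the deletion of $N[v]$. Finally, suppose that type 2 applies at adjacent vertices $v,v'$. If one of them has degree one, both choices lead to the deletion of $v$ and $v'$. Otherwise both replace the path $u,v,v',u'$ by an edge $uu'$, which is a loop if $u=u'$.

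The operations may therefore be performed in any order. In Proposition 5.2, we first shorten each subdivided edge until it has at most one internal vertex, and then apply type 2 to the remaining internal vertices. This contracts each cluster and puts a loop on each cyclic one.

## Appendix B. The independence number of the kernel

We first recall the interpolation argument of [13, 5] in the form needed here. For $s\in[0,1]$, form $G_s$ on $n$ vertices by adding a Poisson number of random edges, with mean $cn(1-s)/2$, and a Poisson number of random loops, with mean $wns$. All endpoints are uniform and independent.

Let $\xi$ be the fraction of vertices that belong to every maximum independent set of $G_s$. A further random edge decreases $\alpha$ with probability $\xi^2$, and a further loop does so with probability $\xi$. Hence
$$\frac{d}{ds}\,\mathbb E\,\alpha(G_s)=n\,\mathbb E\Bigl[\frac c2\xi^2-w\xi\Bigr]\ge-\frac{nw^2}{2c}.$$
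Also $\mathbb E\,\alpha(G_1)=ne^{-w}=nw/c$. The graph $G_0$ can be coupled with $G(n,c/n)$ so that they differ in $O(1)$ edges in expectation, and $\alpha$ is concentrated by vertex exposure. So whp
$$\alpha(G(n,c/n))\le\Bigl(\frac{2w+w^2}{2c}+o(1)\Bigr)n.$$

Put $\psi(y)=c\exp(-ce^{-y})$ and $\Phi(y)=\psi(y)+(1+y)ce^{-y}$. Then
$$\Phi(a)=a+b+ab,\qquad\Phi(w)=2w+w^2,\qquad\Phi'(y)=ce^{-y}(\psi(y)-y).$$
For $c>e$ we have $\psi'(w)=w^2>1$, so $\psi(y)<y$ on $(a,w)$. Therefore $\Phi(a)>\Phi(w)$.

Let $\mu$ denote the matching number. By (K3), the quantity $|V|-\mu-\alpha$ is whp at least $\kappa'n$ for $G(n,c/n)$, with a constant $\kappa'>0$. The reductions for degrees zero and one preserve this quantity. By (K2), the core then satisfies
$$|V|/2-\alpha\ge\kappa'n-o(n).$$
An operation of type 2 that identifies two neighbors preserves $|V|/2-\alpha$, and any other operation changes it by at most 1. The proof of Proposition 5.2 reaches the kernel with only $o(n)$ of these other operations. This proves (T4). ∎
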